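# ACTIVE SET IDENTIFICATION BY CAUCHY POINTS AND TRUNCATED CONJUGATE GRADIENTS IS UNDECIDABLE ON DEGENERATE QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust region algorithms of Conn, Gould and Toint on bound constrained quadratics, in exact arithmetic, with exact Hessians, no scaling and an inactive trust region. Each generalized Cauchy point may be improved by at most $p$ runs of conjugate gradients, each ending no later than the first bound it meets. For every fixed $p\ge0$ we construct one problem, with a degenerate solution and a Hessian arbitrarily close to the identity, on which it is undecidable from the starting point whether the optimal active set is ever found. On a related nonconvex problem with one degenerate critical point, the limit of the iterates is undecidable. On that problem the identification time has no computable bound, even among sequences whose limit satisfies strict complementarity. These behaviours persist on open sets of starting points.

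**Key words.** trust regions, optimization with bounds, generalized Cauchy point, degeneracy, undecidability

**1. Introduction.** The algorithms of Conn, Gould and Toint [4] divide an iteration into two parts. A search along the projected gradient path produces the generalized Cauchy point and selects a face of the feasible box. The model is then reduced further on that face. In the implementation of [5], this is done by conjugate gradients, which are stopped when a bound is met. If the limit points satisfy strict complementarity, the correct face is found after finitely many iterations [4]; see [3] for a general theory. We ask whether this number of iterations can be bounded, and which sequences of faces can occur when strict complementarity fails.

The known results suggest a simple answer, at least for quadratics. Without bounds, the Cauchy iteration on a strictly convex quadratic either terminates at once or zigzags between two limiting directions [1], [7]. With bounds, finite termination is obtained by minimizing exactly on faces [13]. Fast local convergence without strict complementarity is obtained in [9] and [11] under accuracy requirements on the last face visited in each iteration. Explicit identification times are known for strongly convex nondegenerate problems [14]. The negative results we know of have a different nature. Computing a critical point of a box constrained quadratic is complete for the class CLS [6], which consists of solvable search problems. Gradient methods on quadratics can also have unexpectedly slow orbits on open sets [10].

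We show that, at a degenerate point, the method can carry out an arbitrary computation. For any rational matrix $M$, the recurrence $\zeta\mapsto\max(M\zeta,0)$ is reproduced exactly, up to positive factors, by pairs of iterations on a strictly convex quadratic. This holds for any fixed limit on the number of conjugate gradient restarts, and for any inner stopping test. Undecidability follows, as does the failure of both superlinear convergence and the zigzag theorem.

Piecewise linear recurrences of this type are known to simulate Turing machines [15], with undecidable stability problems as a consequence [2], [8]. Our encoding of counter machines [12] is a variant of these standard constructions. The obstacle to using them here is that a Hessian is symmetric, so that every signal sent forwards is also sent backwards. The closest earlier work we know is that of Šíma, Orponen and Antti-Poika [16], who proved that symmetric analog networks are universal when driven by an *external* clock. We borrow their idea of using a clock to overcome symmetry. In our construction the search for the Cauchy point supplies the clock, and it also annihilates the backward signals.

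The algorithms and the objective function are described in § 2 and analysed in § 3. The scope of the results is discussed in § 4.

**2. The algorithms and the objective function.** We minimize a quadratic $f$, with Hessian $A$, over $[0,1]^n$. We write $P$ for the projection onto this box, $I(x)$ for the set of bounds active at $x$, and $y_+$ for the componentwise maximum of $y$ and $0$. For $g=\nabla f(x)$, let

$$q(t)=f(P[x-tg]),\qquad t\ge0 .$$

The *generalized Cauchy point* is $x^C=P[x-t^Cg]$, where $t^C$ is the smallest local minimizer of $q$. Derivatives of $q$ are taken from the right unless stated otherwise. If $\hat g$ is the restriction of $g$ to the variables still moving at time $t$, then

$$q'(t)=-\hat g^T\big(g+A(P[x-tg]-x)\big)\le-\|\hat g\|\,\big(\|\hat g\|-t\|A\|\,\|g\|\big).\tag{1}$$

A *run* from a feasible point fixes the variables that are at their bounds and applies unpreconditioned conjugate gradients to the others. It stops no later than the first point at which another variable reaches a bound. A direction of nonpositive curvature may be followed up to that point. The run may also be stopped earlier, for any reason. We make two assumptions on the algorithm of [4].

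(AS.1) The model Hessians equal $A$, the scaling matrices are the identity, and the initial trust region is large enough to be inactive on the whole box. Arithmetic is exact.

(AS.2) The iterate $x_{k+1}$ is obtained from $x_k^C$ by at most $p$ successive runs, where $p\ge0$ is fixed.

Since the model is exact, every step is accepted and the radius never decreases. A critical iterate is repeated forever. The choice $p=0$ gives the pure Cauchy iteration, and $p=1$ contains the step computation of [5].

Runs do not increase $f$ and do not release bounds. Theorems 11 and 14 of [4] therefore apply and give the following facts.

(F.1) Every limit point of the iterates is critical.

(F.2) If the gradient component of every active bound is nonzero at every limit point (*strict complementarity*), then $I(x_k)=I(x_*)$ for all large $k$ and every limit point $x_*$.

We now define the objective. Let $M$ be a rational $m\times m$ matrix. Set $\chi_i=1$ if the $i$th column of $M$ is nonzero, and $\chi_i=0$ otherwise. Let $\kappa=(1,2,\dots,p+1)^T$, and let $\mathbf 1$ be a vector of ones. The variables are a scalar $\omega$ and five blocks, indexed by $j$ modulo 5. Block $j$ consists of

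$$\xi^j=(a^j,b^j,c^j)\in\mathbf R^3,\qquad z^j,w^j\in\mathbf R^m,\qquad u^j,v^j\in\mathbf R^{p+1},$$

and $\Sigma^j$ denotes the sum of all its variables. For small rational $\varepsilon,\delta>0$, put

$$\varphi(\xi)=\tfrac12\xi^TE\xi,\qquad E=\begin{pmatrix}1&-\varepsilon&-\varepsilon\\-\varepsilon&1+\varepsilon&0\\-\varepsilon&0&1-\varepsilon\end{pmatrix},$$

and

$$f=\sum_{j}\big(Q_j-X_j+\varepsilon Y_j\big)+\tfrac12(1+\varepsilon)\omega^2+\varepsilon\omega\,(\Sigma^1+\Sigma^2+\Sigma^3+\Sigma^4),\tag{2}$$

where

$$\begin{aligned}
Q_j&=\varphi(\xi^j)+\tfrac12\big((1+\varepsilon)\|z^j\|^2+\|w^j\|^2+\|u^j\|^2+\|v^j\|^2\big),\\
X_j&=\delta\,(z^j)^Tw^j+\delta\,a^j\kappa^Tv^j+\big(\delta a^{j+1}+\delta^2\kappa^Tu^{j+1}\big)\chi^Tw^j+\delta^2(z^{j+1})^TMw^j,\\
Y_j&=a^j\,\mathbf 1^Tu^j+b^j\big(\mathbf 1^Tz^j+\mathbf 1^Tv^j+\Sigma^{j-1}+\Sigma^{j-2}\big).
\end{aligned}$$

The variables $\xi^j$ determine the steplengths. The information travels along $z^j\to w^j\to z^{j+1}$, and the terms $Y_j$ suppress what travels backwards. The small variables $u^j$ and $v^j$ bring the runs to an early end. The variable $\omega$ is used only in the first iteration.

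The dimension $n=10m+10p+26$ does not depend on $\varepsilon$ or $\delta$. Given $\theta\in(0,\frac12]$, we first choose $\varepsilon$ small, and then $\delta$ sufficiently small in terms of $\varepsilon$. In this way the absolute row sums of $A-I$ are at most $\theta$, so that $\|A-I\|\le\theta$. Then $f=\frac12x^TAx$ is strictly convex. Its only critical point is the origin, where all lower bounds are active and the gradient vanishes.

Constants in $O(\delta)$ terms may depend on $M$, $p$ and $\varepsilon$, but not on the iteration. A quantity is *of order one* if it lies between two positive constants of this kind.

**3. Analysis of the iterates.** If $\|x_0\|\le\frac12$, the level set of $x_0$ lies in the ball of radius $\sqrt3/2$, so the upper bounds play no part. We may therefore work on the nonnegative orthant, where the set of possible outcomes of an iteration is invariant under positive scaling. Once $\omega=0$, it remains zero because its gradient component is nonnegative. The iteration is then also invariant under shifts of the block index.

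We write $g(y)$ for the part of the gradient that corresponds to a group of variables $y$. Negative coefficients in (2) come only from $E$ and from the terms $X_j$. Thus a zero variable stays at zero along the projected path if all the variables joined to it by these terms are zero at the current iterate.

**3.1. A pair of iterations.** We begin with the three variable function $\varphi$. Along the path from $(1,0,0)$,

$$\frac{d}{dt}\varphi(1-t,\varepsilon t,\varepsilon t)=-(1+2\varepsilon^2)+t(1+6\varepsilon^2).\tag{3}$$

This vanishes at $t_1=(1+2\varepsilon^2)/(1+6\varepsilon^2)$, which lies in $(1/(1+\varepsilon),1)$ for small $\varepsilon$. Let $\xi_*=(1-t_1,\varepsilon t_1,\varepsilon t_1)$. The next path leads downhill all the way to the origin, and this property is stable.

LEMMA 1. *Let $\varepsilon$ be sufficiently small. There is $c_0>0$ such that the following holds for all $(\xi,\gamma)$ close enough to $(\xi_*,E\xi_*)$. The components of $(a(t),b(t),c(t))=(\xi-t\gamma)_+$ reach zero at times*

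$$\tau_b<1<\tau_c<\tau_a<3 .$$

*The derivative of $\varphi$ along this path is at most $-c_0$ on $[0,\tau_c)$ and equals $-\gamma_aa(t)$ on $[\tau_c,\tau_a)$. Moreover, $\gamma_a\ge c_0$ and $a(\tau_c)\ge c_0$.*

*Proof.* First let $\xi=\xi_*$ and $\gamma=E\xi_*$. Then

$$\begin{aligned}\xi&=\big(4\varepsilon^2+O(\varepsilon^4),\ \varepsilon+O(\varepsilon^3),\ \varepsilon+O(\varepsilon^3)\big),\\ \gamma&=\big(2\varepsilon^2+O(\varepsilon^4),\ \varepsilon+\varepsilon^2+O(\varepsilon^3),\ \varepsilon-\varepsilon^2+O(\varepsilon^3)\big).\end{aligned}$$

Hence $\tau_b=1-\varepsilon+O(\varepsilon^2)$, $\tau_c=1+\varepsilon+O(\varepsilon^2)$ and $\tau_a=2+O(\varepsilon^2)$.

At $\tau_b$ we have $b=0$, while $a$ and $c$ both equal $2\varepsilon^2+O(\varepsilon^3)$. The left derivative of $\varphi$ there is

$$-\gamma_a(a-\varepsilon c)+\gamma_b\varepsilon a-\gamma_c\big((1-\varepsilon)c-\varepsilon a\big)=-2\varepsilon^3+O(\varepsilon^4).$$

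At $\tau_c$ we have $b=c=0$ and $a=2\varepsilon^2+O(\varepsilon^3)$. The left derivative there is

$$-a(\gamma_a-\varepsilon\gamma_c)=-2\varepsilon^4+O(\varepsilon^5).$$

Since $\varphi$ is convex on each segment, these two negative numbers bound its derivative on the first two segments. On the third segment only $a$ is nonzero. The breakpoints are distinct, so all these quantities depend continuously on $(\xi,\gamma)$. □

The iterates will alternate between two kinds of points. Put $K=2(\|M\|_1+\|\kappa\|_1)$, where $\|M\|_1$ is the largest absolute column sum of $M$. Let $\zeta\ge0$.

An *even point of block $j$ with data $\zeta$* is a positive multiple of a nonnegative point such that

- $a^j=1$ and $z^j$ is a positive multiple of $\zeta$;
- $\|z^j\|_1\le K\delta$, $\|u^j\|_1\le K\delta$ and $a^{j-1}\le\delta$;
- all other variables are zero.

An *odd point of block $j$ with data $\zeta$* is a positive multiple of a nonnegative point such that

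- $\xi^j=\xi_*+O(\delta)$ and $w^j$ is a positive multiple of $\zeta$;
- $w^j$, $v^j$, $w^{j-2}$ and the variables of block $j-1$ are $O(\delta)$;
- all other variables are zero.

The constants for odd points are those produced by Lemmas 2 and 4 below. The constants for even points are explicit, so no constant grows with the iteration count.

LEMMA 2. *Assume* (AS.1)–(AS.2). *If $x_k$ is an even point of block $j$ with data $\zeta$, then $x_{k+1}$ is an odd point of block $j$ with data $\zeta$.*

*Proof.* Take $j=0$ and $a^0=1$. From (2),

$$\begin{gathered}g(\xi^0)=(1,-\varepsilon,-\varepsilon)+O(\delta),\qquad g(z^0)=(1+\varepsilon)z^0,\qquad g(w^0)=-\delta z^0,\\ g(u^0)=u^0+\varepsilon\mathbf 1,\qquad g(v^0)=-\delta\kappa .\end{gathered}\tag{4}$$

The gradient is $O(\delta)$ on block $-1$ and on $w^{-2}$. All the remaining variables stay at zero.

The vector $u^0$ vanishes by a time $O(\delta)$. Until then $q'<0$ by (1), because $a^0$ is moving with a speed of order one. From then until time $(1+t_1)/2$, every variable outside $\xi^0$ has size and speed $O(\delta)$. On that interval $q'$ differs from (3) by $O(\delta)$, and so

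$$t^C=t_1+O(\delta)>1/(1+\varepsilon).$$

At the Cauchy point, therefore, $z^0$ and $u^0$ have vanished, $w^0$ is $t^C\delta$ times the old $z^0$, and $v^0=t^C\delta\kappa$. This is an odd point with data $\zeta$.

Now consider a run from an odd point at which $v^0\neq0$ and the positive entries of $v^0$ increase strictly with their index. At such a point,

$$g(w^0)=w^0,\qquad g(v^0_i)=v^0_i-\delta a^0i+\varepsilon b^0 .\tag{5}$$

The first direction of the run is the negative gradient in the free variables, and the conjugate gradient steplength along it is at least $1/\|A\|\ge\frac23$. But a positive entry of $v^0$ has size $O(\delta)$ and decreases with a speed of order one. The run therefore ends on its first segment, after a steplength $\tau=O(\delta)$.

Zero variables remain zero, and the others change by $O(\delta)$. By (5), $w^0$ is multiplied by $1-\tau$. Each positive entry $v^0_i$ becomes

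$$(1-\tau)v_i^0+\tau\delta a^0i-\tau\varepsilon b^0 .$$

These values still increase strictly with $i$, so at most one of them is zero. There are $p+1$ positive entries initially, so the argument applies to each of the at most $p$ runs. □

LEMMA 3. *Assume* (AS.1)–(AS.2), *and let $x_k$ be an odd point of block $j$ with data $\zeta$. If $\chi^T\zeta=0$, then $x_{k+1}=0$. Otherwise $x_{k+1}$ is an even point of block $j+1$ with data $(M\zeta)_+$.*

*Proof.* Take $j=0$, normalize as in the definition, and let $w$ be the value of $w^0$ at $x_k$. Put $s=\delta\chi^Tw$, so that $s=O(\delta^2)$. Since $b^1=b^2=b^3=0$, we have

$$\begin{gathered}g(\xi^0)=E\xi_*+O(\delta),\qquad g(w^0)=w,\\ g(a^1)=-s,\qquad g(u^1)=-\delta s\kappa,\qquad g(z^1)=-\delta^2Mw .\end{gathered}\tag{6}$$

The other variables of block 1, those of block 2, and $\omega$ stay at zero.

What remains is $z^0,u^0,v^0$ and the blocks $-1$ and $-2$. Each of these variables has size $O(\delta)$. Its gradient component is at least $\varepsilon\min(a^0,b^0)-O(\delta)$, because of $Y_0$, and is thus of order one. All these variables therefore vanish by a time $O(\delta)$. Until then $q'<0$ by (1).

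After that time the only nonzero variables are $\xi^0$, the vector $w^0=(1-t)_+w$, and

$$(a^1,u^1,z^1)=t\,d,\qquad d=\big(s,\ \delta s\kappa,\ \delta^2(Mw)_+\big).$$

The definition of $\chi$ gives $\|Mw\|_1\le\|M\|_1\chi^Tw$, so $\|d\|=O(s)$. No term of $f$ joins $\xi^0$ to $w^0$, $a^1$, $u^1$ or $z^1$. By Lemma 1, $q'\le-c_0+O(\delta)<0$ up to time $\tau_c$.

As $\tau_c>1$, the vector $w^0$ has vanished by then. Regarding $d$ as a vector of $\mathbf R^n$, we obtain

$$q'(t)=-\gamma_a\,a^0(t)+t\,d^TAd\qquad(\tau_c\le t<\tau_a),\tag{7}$$

where $\gamma_a=g(a^0)\ge c_0$.

If $\chi^T\zeta=0$, then $d=0$. The function $q$ decreases strictly until the path reaches the origin at time $\tau_a$, and $x_{k+1}=0$.

Otherwise $d^TAd>0$. The right-hand side of (7) is negative at $\tau_c$ and positive at $\tau_a$, and $t^C$ is its zero. Dividing the Cauchy point by $t^Cs$ gives

$$a^1=1,\qquad u^1=\delta\kappa,\qquad z^1=\delta\,\frac{(Mw)_+}{\chi^Tw},\qquad a^0=\frac{d^TAd}{\gamma_as}=O(\delta^2),\tag{8}$$

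with all other variables zero.

On the face containing this point,

$$g(a^0)=a^0,\quad g(a^1)=a^1+\varepsilon\mathbf 1^Tu^1,\quad g(z^1)=(1+\varepsilon)z^1,\quad g(u^1)=u^1+\varepsilon a^1\mathbf 1 .$$

The argument used for the runs in Lemma 2 now applies with $u^1$ in place of $v^0$. Each run ends after a steplength $O(\delta)$ and annihilates at most one entry of $u^1$. It multiplies $a^1$ and $z^1$ by scalars $1+O(\delta)$, and does not increase $a^0$ or $u^1$. After at most $p$ runs, the bounds in the definition of an even point follow from (8) and the factor 2 in $K$. □

**3.2. Simulation of a piecewise linear recurrence.** Even and odd points lie on faces of low dimension. The variable $\omega$ allows them to be reached from an open set.

LEMMA 4. *Assume* (AS.1)–(AS.2). *Let $\zeta$ have positive entries and satisfy $\|\zeta\|_1=\delta$. Let $\hat x(\zeta)$ be the point with $a^0=1$, $z^0=\zeta$, $\omega=\delta$ and all other variables zero. For every neighbourhood $V$ of $\zeta$ there is a neighbourhood $U$ of $\hat x(\zeta)$, relative to the orthant, such that $x_0\in U$ implies that $x_1$ is an odd point of block $0$ with data in $V$.*

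*Proof.* At $\hat x(\zeta)$ the gradient on block 0 is given by (4). Furthermore, $g(\omega)=(1+\varepsilon)\delta$ and $g(w^{-1})=O(\delta)$. Every other variable is zero and has a gradient component of at least $\varepsilon\delta$.

If $U$ is small enough, these other variables and $u^0$ vanish by a time $O(\delta)$ on the path from $x_0$. The estimate of $q'$ in Lemma 2 is then unchanged. Thus $t^C=t_1+O(\delta)$ lies in a fixed compact subinterval of $(1/(1+\varepsilon),1)$.

For $t$ in this subinterval, consider $\hat x-t\nabla f(\hat x)$. Its $z^0$ and $\omega$ components are strictly negative, its $w^0$ component is $t\delta\zeta$, and its $v^0$ component is $t\delta\kappa$. By continuity, after shrinking $U$, the point $x_0^C$ is an odd point with data in $V$, and its vector $v^0$ is positive and strictly increasing. The runs are handled as in Lemma 2. □

THEOREM 5. *Let $M$ be a rational square matrix, $p\ge0$ and $\theta\in(0,\frac12]$. There is a rational symmetric matrix $A$, with $\|A-I\|\le\theta$, such that every algorithm satisfying* (AS.1)–(AS.2) *has the following property on $f=\frac12x^TAx$.*

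*Suppose that $\|x_0\|\le\frac12$ and that $x_1$ is an odd point of block $0$ with data $\zeta_0$. Define*

$$\zeta_{k+1}=(M\zeta_k)_+ .\tag{9}$$

*Then $x_{2k}$ and $x_{2k+1}$ are respectively even and odd points of block $k$ with data $\zeta_k$, for every $k\ge1$ such that $\chi^T\zeta_0,\dots,\chi^T\zeta_{k-1}>0$. If $k$ is the first index with $\chi^T\zeta_k=0$, then $x_{2k+2}=0$.*

*Proof.* Take $A$ from (2) and apply Lemmas 3 and 2 alternately. □

Two small matrices already show how much the bounds change the asymptotic behaviour.

COROLLARY 6. *For every $p\ge0$ there are quadratics on the unit box, with Hessians arbitrarily close to the identity and a degenerate solution at the origin, on which every algorithm satisfying* (AS.1)–(AS.2) *behaves as follows.*

(i) *On one of them, from an open set of starting points, the active set changes at every iteration after the first and convergence is not R-superlinear.*

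(ii) *On another, for suitable starting points, the sequence $x_k/\|x_k\|$ has uncountably many limit points.*

*Proof.* For (i), take $M=(1)$ and start near $\frac14\hat x(\delta)$. The data never vanish. The variable $b^j$ is positive at odd points of block $j$ and zero at all even points, so the active set keeps changing. By (8), the normalized even points have $z^j=\delta(1+O(\delta))$. It follows from (4) and (6) that $\|x_{2k+2}\|/\|x_{2k}\|$ is bounded below by a positive multiple of $\delta^3$.

For (ii), let $T(y)=2y-2(2y-1)_+$ be the tent map on $[0,1]$, and take

$$M=\begin{pmatrix}1&0&0\\0&2&-2\\-1&4&-4\end{pmatrix},\qquad \zeta(y)=\big(1,\ y,\ (2y-1)_+\big)^T.$$

Then $(M\zeta(y))_+=\zeta(T(y))$. Start at a small even point with data $\zeta(y)$, where $y$ has a dense orbit under $T$. At $x_{2k}$ we have $z_2^k/z_1^k=T^k(y)$. For $k\ge1$, (8) shows that $z_1^k/\|x_{2k}\|$ is bounded away from zero. Every number in $[0,1]$ therefore occurs as the ratio $z_2^j/z_1^j$, for some $j$, at a limit point of the normalized iterates. □

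Part (i) holds even if conjugate gradients are used with zero tolerance.

**3.3. Undecidability.** A *counter machine* has finitely many registers holding nonnegative integers, finitely many instructions, and a halting state $h$. An *increment* adds one to a register and passes to a specified state. A *test* passes to one specified state if its register is zero; otherwise it subtracts one and passes to another.

There is such a machine for which the set $\mathcal H$ of integers $\ell$ such that it halts from the registers $(\ell,0,\dots,0)$ is not recursive [12]. We fix one. We may assume that no instruction leads to its initial state $\iota$. We may also assume that, just before halting, it empties each register in turn by a loop consisting of one test.

LEMMA 7. *There are an integer matrix $M$, with a zero column indexed by $h$, and rational vectors $\zeta^{(\ell)}$ with positive entries, computable from $\ell$, with the following property. For all $\zeta_0\ge0$ in some neighbourhood of $\zeta^{(\ell)}$, the sequence* (9) *satisfies $\chi^T\zeta_0>0$ and one of the following.*

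(i) *If $\ell\notin\mathcal H$, then $\chi^T\zeta_k>0$ and $(\zeta_k)_h=0$ for all $k\ge1$.*

(ii) *If $\ell\in\mathcal H$ and the machine executes $N$ instructions, the same holds for $1\le k\le2N$, and $\zeta_{2N+1}$ is a positive multiple of the coordinate vector $e_h$.*

*Proof.* The coordinates are $\lambda$, one $r$ for each register, one $s_i$ for each state, one $\pi_i$ for each instruction, and a pair $\alpha_i,\beta_i$ for each test. The coordinate $s_h$ is the one indexed by $h$. Write $r(i)$ for the register tested by $i$. The map (9) takes the positive parts of

$$\begin{gathered}
\lambda'=0,\qquad s_\iota'=\lambda,\qquad \pi_i'=s_i-\lambda,\\
\alpha_i'=2s_i-3r(i)-\lambda,\qquad \beta_i'=s_i-3r(i)-\lambda,\\
r'=r+\sum_{i\text{ increments }r}s_i-\sum_{i\text{ tests }r}s_i,\\
s_l'=\sum\nolimits_1\pi_i+\sum\nolimits_2(\alpha_i-\beta_i)+\sum\nolimits_3(\pi_i-\alpha_i+\beta_i)-\lambda\qquad(l\ne\iota).
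\end{gathered}$$

The three numbered sums range respectively over the increments, the zero branches of tests and the nonzero branches of tests that lead to $l$. The coordinate $s_h$ occurs in no right-hand side.

Say that a nonnegative vector *represents* a configuration, with unit $\sigma>0$, if three conditions hold: $s_i=\sigma$ for the current state $i$; each $r/\sigma$ is within $\frac13$ of the content of its register; and all other coordinates vanish.

Let $\rho=1/(4\|M\|_\infty)$, where $\|M\|_\infty$ is the largest absolute row sum. Define $\zeta^{(\ell)}$ by setting $\lambda=1$, the first register coordinate to $\ell+\rho$, and all other coordinates to $\rho$. In the first application of the map, the terms $-\lambda$ annihilate every coordinate except $s_\iota$ and the registers. The register errors are at most $\frac14$. Hence $\zeta_1$ represents the initial configuration, and by continuity this remains true for $\zeta_0$ near $\zeta^{(\ell)}$.

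Suppose a vector represents a configuration with state $i\ne h$. One application of the map sets $\pi_i=\sigma$, clears all the $s_l$, and updates the registers without increasing their errors. If $i$ is a test of a zero register, it gives $\alpha_i-\beta_i=\sigma$ and makes that register exactly zero. If $i$ is a test of a nonzero register, it gives $\alpha_i=\beta_i=0$. All other auxiliary coordinates are zero. A second application then represents the next configuration.

Before halting, some $s_i$ with $i\neq h$ or some $\pi_i$ is positive, and the corresponding column of $M$ is nonzero. At halting, the final loops have made all registers exactly zero. □

Since (9) is homogeneous, we may rescale $\zeta^{(\ell)}$ so that $\|\zeta^{(\ell)}\|_1=\delta$. We then put $x^{(\ell)}=\frac14\hat x(\zeta^{(\ell)})$. This is a rational point, computable from $\ell$, of norm less than $\frac12$.

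THEOREM 8. *For every $p\ge0$ and $\theta\in(0,\frac12]$ there is a rational symmetric matrix $A$, with $\|A-I\|\le\theta$, with the following property. Each $x^{(\ell)}$ has a neighbourhood, relative to the box, from which every algorithm satisfying* (AS.1)–(AS.2), *applied to $\frac12x^TAx$,*

(i) *reaches the solution $0$ in finitely many iterations if $\ell\in\mathcal H$;*

(ii) *changes its active set at every iteration after the first, and never attains $I(0)$, if $\ell\notin\mathcal H$.*

*For this fixed problem, it is therefore undecidable from a rational starting point whether the algorithm terminates, whether it identifies the optimal active set, and whether its active set is eventually constant.*

*Proof.* Combine Lemmas 4 and 7 with Theorem 5. In case (i), $\chi^T\zeta_{2N+1}=0$. In case (ii), even and odd points alternate forever, and these are nonzero and have different active sets. □

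The limit in Theorem 8 is degenerate, so (F.2) does not apply to it. Our last result concerns sequences to which (F.2) does apply.

THEOREM 9. *For every $p\ge0$ there is a rational nonconvex quadratic $F$ on a unit box with exactly two critical points. One is the origin, which is degenerate. The other is the global minimizer $x_*$, a vertex satisfying strict complementarity. Each point $(x^{(\ell)},0,0)$ has a relative neighbourhood from which every algorithm satisfying* (AS.1)–(AS.2)

(i) *reaches $x_*$ in finitely many iterations if $\ell\in\mathcal H$;*

(ii) *converges to the origin if $\ell\notin\mathcal H$.*

*The limit is thus undecidable. Among the sequences converging to $x_*$ from rational starting points, the first index at which the active set is $I(x_*)$ is not bounded by any computable function of the starting point.*

*Proof.* Take $f$ as in Theorem 8, in $n$ variables. Add two variables $y_1,y_2\in[0,1]$ and set

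$$F=f(x)-\tfrac12y_1^2-\delta y_1\sum_jw_h^j+y_2\big(\mathbf 1^Tx-(n+1)y_1\big)+\omega\,(w_h^0+y_1).$$

We first find the critical points. Since $\partial F/\partial\omega\ge(1+\varepsilon)\omega$, they all have $\omega=0$. If $y_1>0$, then $\partial F/\partial y_1<0$, so $y_1=1$. Then $\partial F/\partial y_2\le-1$, so $y_2=1$. Then $\partial F/\partial x_i\ge1-\theta-\delta>0$ for all $i$, so $x=0$. This gives $x_*=(0,1,1)$, at which all these inequalities are strict and $F(x_*)<0$. If instead $y_1=0$, the condition $\partial F/\partial y_1\ge0$ forces $y_2=0$. Then $x$ is critical for $f$, so $x=0$.

Now consider the first iteration. Because column $h$ of $M$ is zero, the variable $w_h^j$ occurs in $X_j$ only through $\delta z_h^jw_h^j$. At $(\hat x(\zeta^{(\ell)}),0,0)$, the gradient of $F$ is strictly positive on $y_1$, $y_2$ and every $w_h^j$. Its other components are those of $\nabla f$. The proof of Lemma 4 therefore applies, with $y_1$, $y_2$ and the $w_h^j$ among the variables that vanish by a time $O(\delta)$. The only difference in the resulting data is that coordinate $h$ is zero, and this does not affect $M\zeta_0$ or $\chi^T\zeta_0$.

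Suppose that $\omega$, $y_1$, $y_2$ and all the $w_h^j$ are zero at an iterate. Then $\nabla_xF=\nabla f$, $\partial F/\partial y_1=0$ and $\partial F/\partial y_2\ge0$, so the iteration is the same as for $f$. All the $w^j$ vanish at even points, and $w_h^j$ can leave zero from an even point only if $z_h^j>0$. By Lemma 7, the iterates follow Theorem 5, with $y_1=y_2=0$, until the machine halts. If it never halts, (F.1) gives (ii).

Suppose that it halts after $N$ instructions. Then $x_{4N+3}$ is an odd point of some block $j$ with data $e_h$. At this point $y_1=y_2=0$, and $w_h^i=0$ for $i\neq j$. Let $\bar w>0$ be the value of $w_h^j$.

On the next projected path, $x$ moves as in the proof of Lemma 3 with $d=0$. Also $y_2=0$ and $y_1(t)=t\delta\bar w<1$ for $t\le\tau_a$. The function $q$ acquires the additional terms

$$-\tfrac12y_1(t)^2-\delta\,y_1(t)\,(1-t)_+\bar w .$$

In the normalization of Lemma 3, their derivative is $O(\delta)$ for $t<1$ and negative afterwards. Hence $q$ still decreases strictly on $[0,\tau_a]$, and

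$$q(t^C)\le q(\tau_a)=-\tfrac12y_1(\tau_a)^2<0=F(0).$$

By monotonicity and (F.1), the only limit point is $x_*$. By (F.2), the iterates reach this vertex. This proves (i).

Finally, identification does not occur before iteration $4N+4$. A computable bound on the identification time would bound $N$ for every $\ell\in\mathcal H$, and would therefore decide $\mathcal H$. □

**4. Conclusions and perspectives.** Theorem 9 shows that the finite identification theorem of [4] has no effective version for its whole class of algorithms, even on a single quadratic. A degenerate critical point that the iterates eventually leave can detain them for an uncomputably long time. Theorem 8 shows that good conditioning does not make the degenerate case decidable.

The limit on the number of runs is essential, by the usual argument for finite termination (compare [13]). Suppose that runs are carried to completion and repeated until the gradient in the free variables vanishes, which takes at most $n$ runs. Every iterate after the first is then stationary on the affine hull of its face. A quadratic is constant on the set of such points, and the objective decreases strictly until a critical point is reached. The algorithm therefore terminates within $3^n$ iterations. Our examples have $n=10p+O(1)$. Thus $n$ completed runs per iteration guarantee termination, whereas about $n/10$ can leave it undecidable.

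The results concern exact arithmetic, and they do not make the convex problems hard to solve approximately. Nor do they cover direct factorization on the face, which solves (2) at once. We do not know the smallest dimension in which undecidability occurs, or whether it occurs for Hessians with nonpositive off-diagonal entries, such as those of obstacle problems.

REFERENCES

[1] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[2] V. D. BLONDEL, O. BOURNEZ, P. KOIRAN AND J. N. TSITSIKLIS, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. System Sci., 62 (2001), pp. 442–462.

[3] J. V. BURKE AND J. J. MORÉ, *On the identification of active constraints*, SIAM J. Numer. Anal., 25 (1988), pp. 1197–1211.

[4] A. R. CONN, N. I. M. GOULD AND PH. L. TOINT, *Global convergence of a class of trust region algorithms for optimization with simple bounds*, SIAM J. Numer. Anal., 25 (1988), pp. 433–460; correction, 26 (1989), pp. 764–767.

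[5] ———, *Testing a class of methods for solving minimization problems with simple bounds on the variables*, Math. Comp., 50 (1988), pp. 399–430.

[6] J. FEARNLEY, P. W. GOLDBERG, A. HOLLENDER AND R. SAVANI, *The complexity of computing KKT solutions of quadratic programs*, in Proc. 56th ACM Symposium on Theory of Computing, 2024.

[7] G. E. FORSYTHE, *On the asymptotic directions of the s-dimensional optimum gradient method*, Numer. Math., 11 (1968), pp. 57–76.

[8] M. KORDA, *Stability and performance verification of dynamical systems controlled by neural networks: algorithms and complexity*, arXiv:2102.02273, 2021.

[9] M. LESCRENIER, *Convergence of trust region algorithms for optimization with bounds when strict complementarity does not hold*, SIAM J. Numer. Anal., 28 (1991), pp. 476–495.

[10] D. LI, X. JIANG AND M. HONG, *Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

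[11] C.-J. LIN AND J. J. MORÉ, *Newton's method for large bound-constrained optimization problems*, SIAM J. Optim., 9 (1999), pp. 1100–1127.

[12] M. L. MINSKY, *Computation: Finite and Infinite Machines*, Prentice-Hall, Englewood Cliffs, NJ, 1967.

[13] J. J. MORÉ AND G. TORALDO, *Algorithms for bound constrained quadratic programming problems*, Numer. Math., 55 (1989), pp. 377–400.

[14] J. NUTINI, M. SCHMIDT AND W. HARE, *"Active-set complexity" of proximal gradient: How long does it take to find the sparsity pattern?*, Optim. Lett., 13 (2019), pp. 645–655.

[15] H. T. SIEGELMANN AND E. D. SONTAG, *On the computational power of neural nets*, J. Comput. System Sci., 50 (1995), pp. 132–150.

[16] J. ŠÍMA, P. ORPONEN AND T. ANTTI-POIKA, *On the computational complexity of binary and analog symmetric Hopfield nets*, Neural Comput., 12 (2000), pp. 2965–2989.
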